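# Exact Equilibria of Robust Constrained Markov Games: Universality and Non-Computability

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite discounted Markov game with rational data has a stationary equilibrium with algebraic probabilities. Under standard assumptions, this remains true after adding either cost constraints or transition uncertainty. We determine what happens when both are added and policies may depend on the history. The sets of first-step probabilities of exact robust and feasible Nash equilibria are *precisely the fixed-point sets of computable maps of a cube*. Two agents and an arbitrarily small contamination radius realize every such set. As a consequence, there is one finite game, with two agents and two strictly feasible constraints, in which equilibria exist but no equilibrium policy and no equilibrium value vector is computable. With a single constraint, no algorithm can approximate an equilibrium value to within a constant. With a single agent and a single constraint, every optimal policy can be non-computable. We also identify exactly which oracles suffice to compute an equilibrium.

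## 1 INTRODUCTION

Vehicles, drones and robots that share an environment must respect safety and resource limits even when their model of the dynamics is wrong. Constrained Markov games (CMGs) [1] describe the limits, and robust Markov games (RMGs) [10] describe the model error. Chang et al. [7] combined them into *robust constrained Markov games* (RCMGs) and defined the *robust and feasible Nash equilibrium* (RFNE). They regard the exact concept as intractable, because the reward and each cost have their own worst-case kernel. They therefore work with a surrogate, whose solutions can violate the true constraints.

This leaves two questions. What do exact equilibria look like, and could a better method compute one? Each of the two parent models has an equilibrium that solves a finite system of polynomial inequalities, so one might expect the combination to be merely more expensive. We show that no such description exists for RCMGs. Our contributions are as follows:

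- We characterize the equilibrium sets. A set $K\subseteq[0,1]^d$ is the set of first-step probabilities of the RFNEs of some RCMG if and only if it is the fixed-point set of a computable map (Theorem 5.6). One nominal game, with two agents and $d$ constraints, realizes $K$ for all small radii at once.
- We construct a game in which *every* equilibrium value vector is non-computable (Theorem 6.1). We also show that constant-error approximation of an equilibrium value is impossible with one constraint (Theorem 6.2).
- We locate the boundary. One agent and one constraint already give non-computable optimal policies (Theorem 6.3), whereas non-computable values need two agents. The oracles that compute an equilibrium of every RCMG are exactly those of PA degree (Corollary 6.4).

## 2 RELATED WORK

**Robust and Constrained Models** Stationary equilibria exist in CMGs under Slater's condition [1] and in rectangular RMGs [10]. With rational polyhedral data they form a semialgebraic set, which contains an algebraic point. For robust constrained MDPs over stationary policies, Ma et al. [13] exhibit a duality gap, and Kitamura et al. [11] prove NP-hardness when the number of constraints is part of the input. In the related model of turn-based discounted stochastic games, Brenguier and Forejt [6] show that achievability with two objectives is decidable.

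**Universality and Non-Computability** Datta [8], Levy [12], and Vigeral and Viossat [22] realize algebraic and semialgebraic sets by equilibria of finite games. Ummels and Wojtczak [21] prove that it is undecidable whether a stochastic game has an equilibrium *with prescribed payoffs*. Our results concern finding any equilibrium at all. Richter and Wong [20] obtain non-computable competitive equilibria, and Nachbar and Zame [17] obtain non-computable best responses. In those works the utilities or the opponent's strategy are given by programs. Here the input is a finite table of rational numbers.

**Techniques** Orevkov [19] and Baigger [3] found computable maps without computable fixed points. Miller [15] characterized the possible fixed-point sets, and our converse adapts his index argument (see also Brattka et al. [5]). Balaji et al. [4] showed that finite-horizon value iteration evaluates iterated $(\max,+)$ circuits, which can simulate counter programs. Lemma 5.2 adapts that idea to real inputs. Evolving Lagrange weights are familiar from recursive contracts [14], and the price-setting player goes back to Arrow and Debreu [2]. The new step is to make the likelihood ratio of two worst-case kernels act as an unbounded clock, with the Lagrange multipliers as the input of the computation.

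## 3 PRELIMINARIES

**Robust Constrained Markov Games** An RCMG [7] has finitely many agents, a finite state space $\mathcal S$ and finite action sets $\mathcal A_i$. Agent $i$ has a reward $R_i(s,\mathbf a,s')$ and finitely many costs $C_{i,j}(s,\mathbf a,s')$ with thresholds $c_{i,j}$. The remaining data are a discount factor $\gamma\in(0,1)$, an initial distribution $\rho$ and a set $\mathcal P$ of kernels. A policy $\pi_i$ maps each history $h=(s_0,\mathbf a_0,\dots,s_t)$ to a distribution on $\mathcal A_i$. The robust value and robust costs are

$$\bar V_i^\pi=\min_{P\in\mathcal P}\mathbf E_{\pi,P,\rho}\Big[\sum_t\gamma^tR_i^t\Big],\qquad \bar\Lambda_{i,j}^\pi=\max_{P\in\mathcal P}\mathbf E_{\pi,P,\rho}\Big[\sum_t\gamma^tC_{i,j}^t\Big].$$

**Contamination** A *nominal game* $\mathcal G$ has a single kernel $P^0$. We write $\mathcal G(\delta)$ for the RCMG with the $(s,\mathbf a)$-rectangular uncertainty set

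$$\mathcal P(s,\mathbf a)=\{(1-\delta)P^0(\cdot\mid s,\mathbf a)+\delta\nu:\ \nu\in\Delta(\mathcal S)\}.$$

**Computability** A real vector is *computable* if a program approximates it to any requested accuracy. A policy is computable if one program does this for all histories. A map is computable if a program approximates its value from approximations of its argument. A set is *effectively open* if it is a union of a computably enumerable family of open rational boxes, relative to the ambient cube. Its complement is called *co-c.e. closed*.

Let $\varphi_e$ be the $e$-th partial computable function. A *separator* is a function $g:\mathbb N\to\{0,1\}$ with $g(e)=\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$. By diagonalization, no separator is computable. An oracle that computes a separator is said to have *PA degree*.

## 4 EXACT ROBUST AND FEASIBLE EQUILIBRIA

Call $\pi_i$ *feasible against* $\pi_{-i}$ if $\bar\Lambda^\pi_{i,j}\le c_{i,j}$ for all $j$, and *strictly feasible* if all these inequalities are strict.

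**Definition 4.1 (RFNE).** A profile $\pi$ is an RFNE if each $\pi_i$ is feasible against $\pi_{-i}$ and maximizes $\bar V_i$ among the policies feasible against $\pi_{-i}$.

**Definition 4.2 (Opening set).** Fix $d$ distinct triples $(i,s,a_i)$. Let $x(\pi)\in[0,1]^d$ list the corresponding first-step probabilities $\pi_i(a_i\mid s)$. The *opening set* is $\{x(\pi):\pi\text{ is an RFNE}\}$.

**Assumption 4.3.** All data are rational, and $\mathcal P$ is a polytope with rational vertices. Each agent has a strictly feasible policy against every $\pi_{-i}$ (Slater's condition).

**Remark 4.4.** Chang et al. [7] state Definition 4.1 within the class of stationary policies, and note that an RFNE may then fail to exist. We allow all policies. This is the standard that stationary equilibria of CMGs and rectangular RMGs already meet, since no history-dependent deviation improves on them. The deviations need not be complicated. Call a policy *simple* if its probabilities are rational and it plays uniformly after finitely many steps. Under Assumption 4.3, it is enough to test simple deviations (Appendix E.1).

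The source of the difficulty can be seen in an agent's Lagrangian. The weight of a cost at a given history is its multiplier times the probability of that history under the cost's own worst-case kernel. In a CMG there is one kernel, so the relative weights never change. In an RCMG they drift, and the drift can store an unbounded integer.

## 5 METHODS

We first prescribe the worst-case kernels. We then build a block of states whose Lagrangian value runs a program on the multipliers. Finally, we let a second agent set the multipliers.

Call each reward and each negated cost a *criterion*. A *design* consists of states, actions, $\gamma$, $\rho$ and a nominal kernel $P^0$, together with two items for each criterion $k$:

- a stage payoff $r_k^\delta(s,\mathbf a)=r_k(s,\mathbf a)+\delta r_k'(s,\mathbf a)$;
- a *target* state $\tau_k(s,\mathbf a)$ with $P^0(\tau_k(s,\mathbf a)\mid s,\mathbf a)<1$.

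Let $P_k$ be the kernel that puts the entire contaminating mass $\delta$ on the target, and let

$$v_k(\pi)=\mathbf E_{\pi,P_k,\rho}\Big[\sum_t\gamma^tr_k^\delta(s_t,\mathbf a_t)\Big].$$

Every design can be implemented by a game (see Appendix B).

**Lemma 5.1.** *Consider a rational design with $|r_k|+|r_k'|\le H$. Put $B=H+2H/(1-\gamma)$ and $L=\delta B/(1-\gamma)$. One can construct rational functions $\hat R_k(s,\mathbf a,s')$, independent of $\delta$, such that for all $\delta\in[0,1]$ and all $\pi$,*

$$\min_{P\in\mathcal P}\mathbf E_{\pi,P,\rho}\Big[\sum_t\gamma^t\hat R_k^t\Big]=v_k(\pi)-L .$$

Our designs use the criteria $0,1,\dots,d,\star$. We take $R_1=\hat R_0$ and $R_2=\hat R_\star$, and we give Agent 1 the costs $C_{1,k}=-\hat R_k$ with thresholds $0$. Thus Agent 1 maximizes $v_0-L$ subject to $v_k\ge L$ for $k=1,\dots,d$. Agent 2 maximizes $v_\star-L$ without constraints. Throughout,

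$$H=11(d+1),\qquad 0<\delta\le\delta_0(d,\gamma):=\min\Big\{\frac1{100},\frac{1-\gamma}{B}\Big\},\qquad\text{so that } L\le1 .$$

Agent 1 chooses $(w,b)\in\{\pm1\}^2$ and Agent 2 chooses $a_2\in\{0,1\}$. There are $d$ *trading states* $o_1,\dots,o_d$, and all other states are called *inner*. The following conventions hold.

- No nominal transition or target leads to a trading state.
- At inner states, the design depends on the joint action only through $w$.
- There are two inner sink states $\bot,\bot'$. Unless specified otherwise, payoffs are zero, leftover nominal probability goes to $\bot$, and targets are $\bot'$.
- A nonzero payoff at an inner state has absolute value at most $3$ and is followed by a sink.

For an inner state $s$ and weights $z\in\mathbb R_+^{d+1}$, let $W(s,z)$ be the supremum of $\sum_{k=0}^dz_kv_k$ over Agent 1's policies when play starts at $s$. Continuation policies after different histories can be chosen separately, and the objective is linear in the first mixed action. Backward induction, with error at most $3\gamma^T\|z\|_1$ at horizon $T$, therefore gives

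$$W(s,z)=\max_w\Big\{\sum_{k=0}^dz_kr_k^\delta(s,w)+\gamma\sum_{s'}W\big(s',(z_kP_k(s'\mid s,w))_{k=0}^d\big)\Big\}.\tag{1}$$

The same induction shows that $W$ does not depend on Agent 2's policy. The supremum is attained by the greedy rule for $w$, which ignores $b$ and $a_2$. The function $W(s,\cdot)$ is positively homogeneous and $3$-Lipschitz in each coordinate. It vanishes at the sinks and is computable for rational $\delta$.

Put $q=\gamma(1-\delta)$ and $\theta_j=1+j\delta/(1-\delta)$. Let $D_j$ be the map that multiplies the coordinate $z_1$ by $\theta_j$. We use three kinds of moves to a state $s'$.

| Move | Nominal probability | Criteria with target $s'$ | Term in (1) |
|---|---|---|---|
| plain | $p$ | none | $qp\,W(s',z)$ |
| up, order $j$ | $1/j$ | $1$ | $(q/j)\,W(s',D_jz)$ |
| down, order $j$ | $1/j$ | $\{0,\dots,d\}\setminus\{1\}$ | $(q\theta_j/j)\,W(s',D_j^{-1}z)$ |

Up-moves wind a clock and down-moves unwind it. On each tick, the recursion (1) will apply one step of the following iteration (see Appendix C.1).

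**Lemma 5.2.** *Let $U^+,U^-\subseteq[0,1]^d$ be disjoint and effectively open. One can construct a map $G:\mathbb R^M\to\mathbb R^M$ and a vector $y^0(x)$ with these properties:*

1. *Each coordinate of $G$ is the maximum or the mean of two input coordinates.*
2. *Each coordinate of $y^0(x)$ is one of $0,1,x_1,\dots,x_d$.*
3. *Let $y^n=G^n(y^0(x))$. If $x\in U^+$, the differences $y_1^n-y_2^n$ are nonnegative and not all zero. If $x\in U^-$, they are nonpositive and not all zero. Otherwise they all vanish.*

Write $z(x)=(1,1+\delta x_1,\dots,1+\delta x_d)$. Combining the clock with Lemma 5.2 gives the central component (see Appendix C.2).

**Proposition 5.3 (Evaluator).** *For $U^\pm$ as above, one can construct a finite block of inner states, independent of $\delta$, with two entry states $\mathsf{in}^+,\mathsf{in}^-$ such that*

$$W(\mathsf{in}^+,z(x))-W(\mathsf{in}^-,z(x))$$

*is positive on $U^+$, negative on $U^-$, and zero elsewhere in $[0,1]^d$.*

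We can now define the game $\mathcal G_f$ for a computable map $f:[0,1]^d\to[0,1]^d$. For each $k$ it contains an evaluator, with entries $\mathsf{in}_k^\pm$, for the sets $\{x:\pm(f_k(x)-x_k)>0\}$. The initial distribution is uniform on $o_1,\dots,o_d$ and one further state $\mathsf{walk}_1$.

At $o_k$, the nonzero payoffs are

$$\frac{r_0^\delta}{d+1}=5b(1+\delta a_2)+a_2\mathbf 1\{k=d\},\qquad \frac{r_k^\delta}{d+1}=-5b,\qquad \frac{r_\star^\delta}{d+1}=a_2w .$$

Play then makes a plain move, with probability $1$, to $\mathsf{in}_k^w$. So Agent 1 trades budget for reward at a price set by Agent 2, and at the same time selects an entry of the evaluator.

The remaining states are needed only in Section 6.

- $\mathsf{walk}_1$ has an up-move of order $4$ to itself and a plain move with probability $3/4$ to $\mathsf{walk}_2$.
- $\mathsf{walk}_2$ has a down-move of order $5$ to itself and a plain move with probability $4/5$ to $\mathsf{ask}$.
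- At $\mathsf{ask}$, the choice $w=+1$ pays $r_0=-1$, $r_1=1$ and $r_\star=1$.

Let $x_k$, $\bar w_k$ and $\bar b_k$ be the means of $a_2$, $w$ and $b$ at the initial state $o_k$, and put $z=z(x)$. Let $\tilde v_k$ be the part of $v_k$ earned at inner states, so that $|\tilde v_k|\le3$. Then

$$v_0=x_d+5\sum_{k=1}^d\bar b_kz_k+\tilde v_0,\qquad v_k=-5\bar b_k+\tilde v_k,\qquad v_\star=\sum_{k=1}^dx_k\bar w_k+\tilde v_\star .\tag{2}$$

The maximum of $\sum_{k=0}^dz_k\tilde v_k$ over Agent 1's policies is

$$\Phi(x)=\frac1{d+1}\Big[W(\mathsf{walk}_1,z)+q\sum_{k=1}^d\max_{w}W(\mathsf{in}_k^w,z)\Big].$$

Trading forces Agent 1's multipliers to equal the prices $z_k$ (see Appendix D).

**Lemma 5.4.** *Fix a policy of Agent 2 with first-step probabilities $x$.*

1. *Every policy that always plays $b=-1$ is strictly feasible.*
2. *Every feasible best response of Agent 1 attains $\Phi(x)$ and has robust value*
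$$V^{\rm br}(x)=x_d+\Phi(x)-L\sum_{k=0}^dz_k(x).$$
3. *Every rule for $w$ that attains $\Phi(x)$ and ignores $b$ and $a_2$ extends to a feasible best response that ignores $a_2$.*
4. *The function $V^{\rm br}(x)-x_d$ is $4\delta$-Lipschitz in each coordinate.*

In the other direction, an index argument restricts the opening set of every RCMG (see Appendix E).

**Proposition 5.5.** *Under Assumption 4.3, the set of RFNEs is co-c.e. closed. Every opening set is nonempty, is co-c.e. closed, and has a co-c.e. closed connected component.*

**Theorem 5.6 (Characterization of equilibrium sets).** *For $d\ge1$ and $K\subseteq[0,1]^d$, the following are equivalent.*

- *(a) $K$ is an opening set of an RCMG satisfying Assumption 4.3.*
- *(b) $K$ is the fixed-point set of a computable map $f:[0,1]^d\to[0,1]^d$.*
- *(c) $K$ is nonempty, is co-c.e. closed, and has a co-c.e. closed connected component.*

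*Moreover, for any rational $\gamma\in(0,1)$, the nominal game $\mathcal G_f$ can be constructed from a program for $f$. For every $\delta\in(0,\delta_0(d,\gamma)]$, the game $\mathcal G_f(\delta)$ satisfies Slater's condition and its opening set is the fixed-point set of $f$.*

*Proof.* Proposition 5.5 gives (a)⇒(c), and Miller's theorem (Theorem A.1) gives (c)⇒(b). It remains to prove the last assertion, which gives (b)⇒(a) on taking $\delta$ rational. Slater's condition is Lemma 5.4(1).

Consider an RFNE in which Agent 2 has first-step probabilities $x$, and suppose $f_k(x)>x_k$. By Proposition 5.3 and Lemma 5.4(2), $\bar w_k=1$. The term $\tilde v_\star$ is earned only when play starts at $\mathsf{walk}_1$, so it does not depend on Agent 2's action at $o_k$. By (2), Agent 2's optimality forces $x_k=1$. This contradicts $f_k(x)\le1$. Similarly, $f_k(x)<x_k$ forces $\bar w_k=-1$ and $x_k=0$, a contradiction. Hence $f(x)=x$.

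Conversely, let $f(x)=x$, and let Agent 2 use the first-step probabilities $x$. The two entries of each evaluator then have equal value. So $\Phi(x)$ is attained by choosing $w$ uniformly at each $o_k$ and greedily at inner states. Extend this rule to a feasible best response by Lemma 5.4(3). Now $\bar w_k=0$ for all $k$ and Agent 1 ignores $a_2$, so $v_\star$ does not depend on Agent 2's policy. The profile is an RFNE. □

## 6 NON-COMPUTABLE INSTANCES

Fix a rational $\gamma\in(0,1)$. In this section, $\delta$ is any rational number in $(0,\delta_0(2,\gamma)]$. Note that $\delta_0(2,\gamma)\le\delta_0(1,\gamma)$.

Consider the state path that loops $m$ times at $\mathsf{walk}_1$ and $m'$ times at $\mathsf{walk}_2$ and then reaches $\mathsf{ask}$. It arrives with weights proportional to $D_4^mD_5^{-m'}z$. Let $p_{m,m'}$ be the conditional probability of $w=+1$ at $\mathsf{ask}$, given this path. It is the same under every $P_k$, because the transitions along the path do not depend on actions. A policy attaining $W(\mathsf{walk}_1,z)$ must continue optimally after every such path.

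The ratios $\theta_4^m\theta_5^{-m'}$, for $m,m'\ge0$, are dense in $(0,\infty)$. Indeed, write $\delta/(1-\delta)=u/v$ in lowest terms, so that $\theta_j=(v+ju)/v$. Since $\gcd(v+4u,v+5u)=1$, the reduced numerators of $\theta_4$ and $\theta_5$ are coprime, and both exceed $1$. Hence $\log\theta_4/\log\theta_5$ is irrational, which gives density.

**Theorem 6.1 (No computable equilibrium value).** *There is a nominal game $\mathcal G$, with two agents and two constraints in total, such that the following holds for every such $\delta$. The game $\mathcal G(\delta)$ satisfies Assumption 4.3 and has an RFNE, and the value vector $(\bar V_1,\bar V_2)$ of every RFNE computes a separator. In particular, no RFNE and no RFNE value vector is computable.*

*Proof.* We use the Orevkov–Baigger construction, as described in [5]. Let $I=[1/4,3/4]$ and

$$A=\Big\{\tfrac14+\sum_{e\ge0}g(e)3^{-e-1}:\ g\text{ is a separator}\Big\},\qquad K=(A\times I)\cup(I\times A).$$

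The set $K$ is nonempty, connected and co-c.e. closed. By Theorem 5.6, it is the opening set of $\mathcal G_f(\delta)$ for some $f$. Every $x\in K$ has a coordinate in $A$, from which the digits $g(e)$ can be computed. It therefore suffices to compute $x$ from the value vector.

Since $0<x_k<1$, Agent 2's optimality gives $\bar w_1=\bar w_2=0$. By (2),

$$\bar V_2+L=\sum_{m,m'\ge0}\omega_{m,m'}\,p_{m,m'},\qquad \omega_{m,m'}=\frac{q^2}{5}\Big(\frac q4\Big)^m\Big(\frac q5\Big)^{m'} .$$

Define the rational thresholds $\eta_{m,m'}=(\theta_5^{m'}\theta_4^{-m}-1)/\delta$. The weighted payoff of $w=+1$ at $\mathsf{ask}$ has the sign of $x_1-\eta_{m,m'}$. By Lemma 5.4(2), $p_{m,m'}=1$ if $\eta_{m,m'}<x_1$, and $p_{m,m'}=0$ if $\eta_{m,m'}>x_1$.

For rational $y\in[0,1]$, the number

$$F(y)=\sum_{\eta_{m,m'}\le y}\omega_{m,m'}-(\bar V_2+L)$$

is computable from $\bar V_2$. The thresholds are dense in $[0,1]$, so $F(y)<0$ for $y<x_1$ and $F(y)>0$ for $y>x_1$.

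We now find $x_1$ by trisection. At the two trisection points $y<y'$ of the current interval, at least one of $F(y)<0$ and $F(y')>0$ holds and is eventually verified. The first implies $x_1\ge y$, and the second implies $x_1\le y'$.

Finally, $\bar V_1=V^{\rm br}(x_1,x_2)$. This function is computable, and it is strictly increasing in $x_2$ by Lemma 5.4(4). A second trisection gives $x_2$. Robust values are computable from the policies, so no RFNE is computable either. □

**Theorem 6.2 (No constant-error approximation).** *No algorithm, given a two-agent game $\mathcal G(\delta)$ with one constraint that satisfies Assumption 4.3, always returns a rational number within $1/3$ of $\bar V_1$ at some RFNE. This holds even when rewards and costs are bounded by a constant depending only on $\gamma$.*

*Proof.* Let $t_e=(2\varphi_e(e)-1)2^{-T}$ if $\varphi_e(e)$ halts after exactly $T$ steps with output in $\{0,1\}$, and let $t_e=0$ otherwise. The maps $f_e(x)=\min\{1,\max\{0,x+t_e\}\}$ are computable uniformly in $e$. If $\varphi_e(e)\in\{0,1\}$, it is the only fixed point of $f_e$.

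In $\mathcal G_{f_e}(\delta)$ we have $V^{\rm br}(1)-V^{\rm br}(0)\ge1-4\delta\ge0.96$. Compute a rational $\hat V$ within $1/10$ of $V^{\rm br}(0)$. Set $g(e)=1$ if the algorithm's output exceeds $\hat V+1/2$, and $g(e)=0$ otherwise. Then $g$ is a computable separator, which is impossible. The bound on rewards and costs is in Appendix B. □

**Theorem 6.3 (One agent, one constraint).** *There is a nominal MDP with one constraint such that, for every such $\delta$, its contamination satisfies Assumption 4.3, has an optimal policy, and has only optimal policies that compute a separator.*

*Proof.* Take $d=1$, fix $a_2=0$ and delete Agent 2. Let $o_1$ lead to the sinks after the trade. Put $I_e=(2^{-e-1},2^{-e})$ and build one evaluator for

$$U^+=\bigcup_{\varphi_e(e)=1}I_e,\qquad U^-=\bigcup_{\varphi_e(e)=0}I_e .$$

Remove the payoffs at $\mathsf{ask}$, and give it a plain move with probability $1$ to $\mathsf{in}^w$.

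The proof of Lemma 5.4(1)–(3) applies unchanged, with $z=(1,1)$ and $\Phi=W(\mathsf{walk}_1,z)/2$. So Slater's condition holds, optimal policies exist, and all of them attain $W(\mathsf{walk}_1,z)$.

Given $e$, search for $m,m'$ with $y=(\theta_4^m\theta_5^{-m'}-1)/\delta\in I_e$. The search ends by density. The corresponding path reaches $\mathsf{ask}$ with weights proportional to $z(y)$. By Proposition 5.3, every optimal policy has $p_{m,m'}=\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$. The number $p_{m,m'}$ is a known polynomial in finitely many probabilities of the policy. Approximating it to within $1/3$ and rounding gives a separator. □

These lower bounds have matching upper bounds.

**Corollary 6.4.** *An oracle computes an RFNE of every RCMG satisfying Assumption 4.3 if and only if it has PA degree. With one agent, the optimal value is always computable.*

*Proof.* Necessity is Theorem 6.1. Sufficiency follows from Proposition 5.5 and Theorem A.2. With one agent, the values of strictly feasible simple policies approximate the optimum from below (Appendix E.1). The optimum is also the maximum of a computable function over a co-c.e. closed set, so Theorem A.2 lets us approximate it from above. □

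## 7 DISCUSSIONS

In the sense of Theorem 5.6, exact equilibria of RCMGs are as general as computable Brouwer fixed points. Any method that applies to all RCMGs must therefore weaken the solution concept or its guarantee.

**Vanishing Uncertainty** At radius zero an RCMG is a CMG, as noted in [7, Remark 4.3]. The nominal game of Theorem 6.1 then has a stationary algebraic equilibrium. At every small positive rational radius, it has no computable one.

**Restricted Policies and Convergence** By Remark 4.4, that game has no equilibrium within any class of computable policies that contains the simple ones, even if deviations are confined to the class. Also, no algorithm can converge to one of its equilibrium value vectors at a computable rate. These results do not exclude computing profiles with small incentive and constraint errors.

**Scope** The construction uses rewards that depend on the next state, as the model of [7] permits. It also relies on exact cancellations, so we make no claim about generic rewards. We do not know whether one constraint suffices in Theorem 6.1.

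# Supplementary Materials

## A PRELIMINARIES

We use three known results.

**Theorem A.1 (Miller [15]; see [5, Section 4]).** *A set $K\subseteq[0,1]^d$ is the fixed-point set of a computable self-map of $[0,1]^d$ if and only if it is nonempty, is co-c.e. closed, and has a co-c.e. closed connected component.*

**Theorem A.2 (Effective compactness and the PA basis theorem; see [5, 9]).** *Emptiness of a co-c.e. closed subset of $[0,1]^{\mathbb N}$ is semidecidable. Every separator computes a point of each nonempty such set.*

**Theorem A.3 (Computability of degree; see [15] and [5, Section 4]).** *Let $O\subset\mathbb R^n$ be a finite union of bounded open rational boxes. Let $F:\mathbb R^n\to\mathbb R^n$ be computable with no zero on $\partial O$. Then the Brouwer degree $\deg(F,O,0)$ can be computed from $O$ and a program for $F$.*

## B PRESCRIBING THE WORST-CASE KERNELS

*Proof of Lemma 5.1.* Fix $k$ and $(s,\mathbf a)$. Write $\tau=\tau_k(s,\mathbf a)$ and $p=P^0(\tau\mid s,\mathbf a)$. Define

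$$\hat R_k(s,\mathbf a,s')=r_k+(B-r_k')\,\frac{p-\mathbf 1\{s'=\tau\}}{1-p}.$$

If the contaminating distribution is $\nu$, then

$$\mathbf E[\hat R_k]=r_k^\delta-\delta B+\delta(1-\nu(\tau))\frac{B-r_k'}{1-p}\ \ge\ r_k^\delta-\delta B+\delta(1-\nu(\tau))\frac{2H}{1-\gamma}.$$

Let $u(h)$ be the continuation value of $\pi$ after $h$, for the payoff $r_k^\delta$ and the kernel $P_k$. Then $|u|\le H/(1-\gamma)$. Replacing the point mass at $\tau$ by $\nu$ lowers the expectation of $u(h_{t+1})$ by at most $\delta(1-\nu(\tau))\,2H/(1-\gamma)$. Hence, under every admissible kernel,

$$\mathbf E\big[\hat R_k^t+\delta B+\gamma u(h_{t+1})\ \big|\ h_t\big]\ge u(h_t),$$

with equality under $P_k$. Multiplying by $\gamma^t$, taking expectations and summing proves the lemma. □

The argument allows $\nu$ to depend on the history, so our constructions also work against an adaptive adversary. In our designs $p\le1/4$, and therefore $|\hat R_k|\le B+2H$.

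## C CONSTRUCTION OF THE EVALUATOR

### C.1 ITERATED MAXIMA AND MEANS

*Proof of Lemma 5.2.* For $m\ge1$ and $\mathbf n\in\mathbb N^d$, the boxes $\{x\in[0,1]^d:\|mx-\mathbf n\|_\infty<1\}$ form a basis of the cube. Write $U^+$ and $U^-$ as computably enumerable unions of such boxes.

Counter machines are universal [16]. So we can construct a non-halting counter machine without input that has counters $m,n_1,\dots,n_d$, among others, and two marked instructions. At its visits to the two marked instructions, $(m,\mathbf n)$ runs through the boxes of $U^+$ and of $U^-$, respectively. All counters start at zero.

*Step 1: a circuit with gates $+,-,\max$.* Keep a vector with the following entries: the constant $1$, the input $x$, one indicator bit for each instruction, the counters, the products $\chi_k=mx_k$, and an output initially equal to $0$. Every initial entry is one of $0,1,x_1,\dots,x_d$.

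The gates $+,-,\max$ also express $\min$ and $|\cdot|$. The bit $[c=0]$ equals $\max(0,1-c)$, and the conjunction of two bits is their minimum. A fixed circuit therefore computes, for each transition of the machine, a bit saying whether it fires. Sums and differences then give the new instruction bits and counters.

Let $\mathrm{inc}$ and $\mathrm{dec}$ be the bits saying that $m$ is incremented or decremented. Let $e^\pm$ be the bits of the marked instructions. Simultaneously update

$$\chi_k\leftarrow\chi_k+\min(\mathrm{inc},x_k)-\min(\mathrm{dec},x_k),\qquad \text{output}\leftarrow\min(e^+,\psi)-\min(e^-,\psi),$$

where $\psi=\max(0,1-\|\chi-\mathbf n\|_\infty)$. The output is positive exactly when a box of $U^+$ containing $x$ has just been listed. It is negative exactly when a box of $U^-$ containing $x$ has just been listed. The output sequence thus has the sign behavior in item 3.

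*Step 2: removing subtraction.* Arrange the circuit in layers, copying values by $u=\max(u,u)$. Represent each value $u$ by a pair with $u^+-u^-=\kappa u$, where $\kappa>0$ is common to the layer. Initially use $(u,0)$. Write $\langle a,b\rangle=(a+b)/2$, and represent

$$\begin{aligned}
u+v&\ \text{ by }\ (\langle u^+,v^+\rangle,\ \langle u^-,v^-\rangle),\\
u-v&\ \text{ by }\ (\langle u^+,v^-\rangle,\ \langle u^-,v^+\rangle),\\
\max(u,v)&\ \text{ by }\ (\max\{\langle u^+,v^-\rangle,\langle u^-,v^+\rangle\},\ \langle u^-,v^-\rangle).
\end{aligned}$$

Each rule halves $\kappa$ and can be written as a layer of means followed by a layer of maxima. One machine step is now a circuit of maxima and means, of some depth $\ell$.

*Step 3: flattening.* Let $G$ act on the concatenation of layers $0,\dots,\ell-1$. It computes each layer from the previous one, and layer $0$ from layer $\ell-1$. Let $y^0(x)$ contain the initial pairs in layer $0$ and zeros elsewhere. At time $j\ell$, layer $0$ represents the vector of Step 1 after $j$ steps. At all other times, layer $0$ is zero. Take coordinates $1$ and $2$ to be the pair representing the output in layer $0$. □

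### C.2 THE LIKELIHOOD-RATIO CLOCK

*Proof of Proposition 5.3.* Take $G$ and $y^0$ from Lemma 5.2. The block has the states $\mathsf{in}^\pm$, and the states $\mathsf{test}_i,\mathsf{gate}_i$ for $1\le i\le M$.

- $\mathsf{in}^+$ has an up-move of order $4$ to itself and a plain move with probability $3/4$ to $\mathsf{test}_1$. The state $\mathsf{in}^-$ is defined in the same way with $\mathsf{test}_2$.
- At $\mathsf{test}_i$, the choice $w=-1$ makes a down-move of order $4$ to $\mathsf{gate}_i$. The choice $w=+1$ *stops*: it leads to the sinks, with payoffs defined by the following identity in $z$:
$$\sum_{k=0}^dz_kr_k^\delta=2\big[(1+2\delta)z_0-z_1\big]+\begin{cases}0&\text{if }y_i^0=0,\\ \delta z_0&\text{if }y_i^0=1,\\ z_k-z_0&\text{if }y_i^0=x_k.\end{cases}$$
- If $G_i(y)=\max(y_j,y_{j'})$, then $\mathsf{gate}_i$ has a plain move with probability $1/4$ to $\mathsf{test}_j$ or to $\mathsf{test}_{j'}$, as selected by $w$. If $G_i(y)$ is the mean of $y_j$ and $y_{j'}$, it has plain moves with probability $1/8$ to each.

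These payoffs satisfy $|r_k^\delta|\le3$ and $|r_k|+|r_k'|\le7\le H$.

Fix $x\in[0,1]^d$. For $n\in\mathbb Z$, define

$$z^n=D_4^nz(x),\qquad \xi_n=\frac{z_1^n-1}{\delta},\qquad Y_i(n)=\frac{W(\mathsf{test}_i,z^n)}{\delta}.$$

Two applications of (1) give

$$Y_i(n)=\max\big\{g_i(n),\ \beta\,G_i(Y(n-1))\big\},\tag{3}$$

where

$$g_i(n)=4-2\xi_n+y_i^0(\xi_n,x_2,\dots,x_d),\qquad \beta=\frac{q^2\theta_4}{16}.$$

Since $1+4\delta\le\theta_4\le1+5\delta$, we have $\beta\le1/8$. Never stopping earns zero, so $Y(n)\ge0$. We show that it is optimal to continue when $n\ge1$ and to stop when $n=0$.

For $n\ge1$, we have $\xi_n\ge4$, and so $g_i(n)\le4-\xi_n\le0$. Hence $Y(n)=\beta G(Y(n-1))$.

For $n=-m<0$, we have $\theta_4^{-m}\ge1-5m\delta$. Thus $-5m\le\xi_{-m}\le1$ and $g_i(-m)\le5+10m$. The vectors $z^{-m}$ are bounded, so $\beta^mY(-m)\to0$. Iterating (3) and using $G_i(y)\le\max_jy_j$ gives

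$$\beta\,G_i(Y(-1))\le\sup_{m\ge1}\beta^m(5+10m)\le\frac{15}{8}.$$

On the other hand, $g_i(0)=4-2x_1+y_i^0(x)\ge2$. Therefore $Y(0)=(4-2x_1)\mathbf 1+y^0(x)$.

The map $G$ is positively homogeneous and commutes with adding a constant to all coordinates. Consequently,

$$Y(n)=\beta^n\big[(4-2x_1)\mathbf 1+y^n\big]\qquad(n\ge0).$$

Finally, unroll (1) at the entry states. The remainder after $n$ loops is $O((\theta_4/4)^n)$ and tends to zero, so

$$W(\mathsf{in}^+,z(x))-W(\mathsf{in}^-,z(x))=\frac{3q\delta}{4}\sum_{n\ge0}\Big(\frac{q\beta}{4}\Big)^n\,(y_1^n-y_2^n).$$

By Lemma 5.2(3), this has the required sign. □

## D BEST RESPONSES OF THE CONSTRAINED AGENT

*Proof of Lemma 5.4.* If $b=-1$ always, then $v_k\ge5-3>L$ for each $k\ge1$. This proves (1).

By (2), every feasible policy satisfies

$$v_0=x_d+\sum_{k=0}^dz_k\tilde v_k-\sum_{k=1}^dz_kv_k\ \le\ x_d+\Phi(x)-L\sum_{k=1}^dz_k .$$

Equality holds exactly when the policy attains $\Phi(x)$ and all constraints are tight.

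Take any rule for $w$ as in (3); the greedy rule is one. It determines the numbers $\tilde v_k$. Draw $b$ independently at $o_k$, with mean $\bar b_k=(\tilde v_k-L)/5\in[-1,1]$. Then $v_k=L$ for every $k\ge1$, so the policy is feasible and attains the bound. This proves (3). Since the bound is attained and $\bar V_1=v_0-L$, it also proves (2).

For (4), $\Phi$ is $3\delta$-Lipschitz in each $x_k$, and $L\sum_kz_k(x)$ is $\delta$-Lipschitz in each $x_k$. □

## E STRUCTURE OF THE EQUILIBRIUM SET

This section proves Proposition 5.5.

### E.1 EQUILIBRIA AS FIXED POINTS

Represent $\pi_i$ by its *realization plan* [23]. Here $\mu_i(h,a_i)$ is the product of the probabilities that $\pi_i$ assigns to agent $i$'s actions in $(h,a_i)$. The plans are exactly the nonnegative vectors for which $\sum_{a_i}\mu_i(h,a_i)$ equals the entry preceding $h$, or $1$ if $h$ is initial. They form a compact convex set $X_i$. View $X=\prod_iX_i$ as a subset of $[0,1]^{\mathbb N}$, with the $d$ opening coordinates listed first.

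For a fixed kernel, expected discounted sums are affine in each $\mu_i$ and have uniformly geometric tails. Hence $\bar V_i$ is concave in $\mu_i$, each $\bar\Lambda_{i,j}$ is convex in $\mu_i$, and all these functions are computable on $X$. Put

$$\mathrm{viol}_i(\mu)=\max_j\big(\bar\Lambda_{i,j}(\mu)-c_{i,j}\big),$$

with $\mathrm{viol}_i=-1$ for an unconstrained agent.

Let $\sigma_i^1,\sigma_i^2,\dots$ enumerate the plans of simple policies. They are dense in $X_i$. By Slater's condition and convexity, every feasible plan is a limit of strictly feasible plans, and hence of strictly feasible simple plans. This proves the claim in Remark 4.4.

In the manner of Nash [18], define

$$g_{i,m}(\mu)=2^{-m}\Big[\min\Big\{1,\ -\mathrm{viol}_i(\sigma_i^m,\mu_{-i}),\ \max\big\{\mathrm{viol}_i(\mu),\ \bar V_i(\sigma_i^m,\mu_{-i})-\bar V_i(\mu)\big\}\Big\}\Big]_+ .$$

Thus $g_{i,m}(\mu)>0$ exactly when $\sigma_i^m$ is strictly feasible and either $\mu_i$ is infeasible or $\sigma_i^m$ is strictly better. By the previous paragraph, all $g_{i,m}(\mu)$ vanish exactly when $\mu$ is an RFNE. The plan is computable from the policy, so the set of RFNEs is co-c.e. closed.

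Let $T:X\to X$ be the computable map that replaces each $\mu_i$ by

$$\frac{\mu_i+\sum_mg_{i,m}(\mu)\,\sigma_i^m}{1+\sum_mg_{i,m}(\mu)}.$$

Every RFNE is a fixed point of $T$. Conversely, suppose $T(\mu)=\mu$ and some $g_{i,m}(\mu)>0$. Then $\mu_i$ is a convex combination of the plans $\sigma_i^m$ with positive weight. These are strictly feasible, so $\mu_i$ is feasible by convexity. Each of them is therefore strictly better than $\mu_i$, which contradicts concavity of $\bar V_i$.

Extend $T$ to $\mathbb R^{\mathbb N}$ by first applying the following computable retraction onto $X$. Process histories in order of length. At each history, truncate the actions' entries in turn to the interval between $0$ and the remaining mass, and give the last action all remaining mass. The opening set $K$ is then the projection of the fixed-point set of $T$ onto the first $d$ coordinates.

### E.2 A CO-C.E. CLOSED COMPONENT

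Let $Z\subset\mathbb R^d$ be a finite union of closed rational boxes, possibly degenerate. Call $n\ge d$ *good for $Z$* if no $y\in[0,1]^{\mathbb N}$ with $(y_1,\dots,y_d)\in Z$ agrees with $T(y)$ in its first $n$ coordinates. Every number larger than a good one is good. By compactness, a good $n$ exists exactly when $Z\cap K=\emptyset$. By Theorem A.2, we can then find one. In particular, $K$ is co-c.e. closed.

Let $T^{(n)}:\mathbb R^n\to[0,1]^n$ consist of the first $n$ coordinates of $T(y,0,0,\dots)$. Let $O\subset\mathbb R^d$ be a finite union of bounded open rational boxes with $\partial O\cap K=\emptyset$. For $n$ good for $\partial O$, define

$$\operatorname{ind}(O)=\deg\big(\mathrm{id}-T^{(n)},\ O\times(-1,2)^{n-d},\ 0\big).$$

This does not depend on $n$. For $n'>n$, multiply coordinates $n+1,\dots,n'$ of $T^{(n')}$ by $t\in[0,1]$. Every fixed point along this homotopy lies in $[0,1]^{n'}$, and none projects into $\partial O$ because $n$ is good. At $t=0$, the reduction property of the degree gives the value for $n$. By Theorem A.3, $\operatorname{ind}(O)$ is computable.

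Write $K=\bigcap_mK_m$, where $K_0=[0,1]^d$ and $(K_m)$ is a computable decreasing sequence of finite unions of closed rational boxes. Let $O_m$ be the open $2^{-m}$-neighborhood of $K_m$ in the maximum norm. Then $\overline{O_{m+1}}\subseteq O_m$ and $\bigcap_mO_m=K$. A homotopy of $T^{(n)}$ to a constant map gives $\operatorname{ind}(O_0)=1$.

Let $C$ be a component of $O_m$. The set $\overline C\setminus O_{m+1}$ is a finite union of closed rational boxes disjoint from $K$. Taking $n$ good for it, additivity of the degree gives

$$\operatorname{ind}(C)=\sum_{C'}\operatorname{ind}(C'),$$

where $C'$ ranges over the components of $O_{m+1}$ inside $C$.

We can therefore compute nested components $C_m$ of $O_m$, each with nonzero index. The set $\bigcap_m\overline{C_m}$ is nonempty, connected, co-c.e. closed and contained in $K$. Any connected subset of $K$ that meets it lies in every $C_m$. Hence it is a connected component of $K$. □
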